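\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hx}{\hat x}
\newcommand{\Deal}{\textsc{DeaL}}
\newcommand{\Grill}{\textsc{GriLL}}

\title{Learning Top-$k$ Mallows Models from Choices\\ on Arbitrary Assortments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows models predict customer choices well, but efficient learning guarantees for them have required ranking data or control over what is offered. We study ordinary transaction data: the assortments are arbitrary, possibly adversarial, and each customer reveals one choice. Our results hold at every noise level. (1) We learn the choice probabilities of a top-$k$ Mallows model on $n$ items in polynomial time, with total squared error $O(k^4\log(nT))$ over $T$ customers. All parameters are unknown, and non-increasing weights with a fixed number of distinct values are allowed. (2) We show that the classic Mallows model has exactly the choice probabilities of a Thurstone model with i.i.d.\ noise. This gives a polynomial-time learner with log-loss regret $O(n\log(nT))$, which is optimal for $n\le T\le\mathrm{poly}(n)$. (3) We show that the task becomes NP-hard if the predictor must itself be a Mallows model.
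\end{abstract}

\section{Introduction}

A seller rarely sees the preferences of its customers. It sees transactions: an \emph{assortment} was on display, and one option was \emph{chosen}. A choice model is useful to the extent that it can be fitted to such records. For the Multinomial Logit (MNL) model this is a convex program, which is one reason for its popularity.

The Mallows model \cite{mallows} describes preferences as random perturbations of a central ranking. Both this model and its extension to top-$k$ lists \cite{topk} have predicted choices more accurately than MNL in experiments \cite{desir,HA}. Fitting them to transactions is a different matter. The choice probabilities depend on how far apart the offered items are in the center, as well as on their order. The assortments may never repeat, and they need not contain enough information to sort the items. Haddadan and Ahmadian \cite{HA} point to the lack of finite-sample guarantees for learning from choices on assortments of arbitrary size. They give one for a learner that selects the assortments itself, when the noise is low.

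In this paper we learn the choice probabilities in polynomial time with no control over the assortments and no assumption on the noise.

\subsection{Related Work}

\paragraph{Choice modeling}
D\'esir et al.\ \cite{desir} compute Mallows choice probabilities in polynomial time and estimate the model with a smoothing heuristic. Feng and Tang \cite{FT} show that this heuristic can be inconsistent. They note the absence of an effective estimator and replace Kendall's distance by one with simpler choice probabilities. Lu and Boutilier \cite{LB} fit Mallows models to pairwise comparisons by expectation maximization. The closest work is \cite{HA}, which introduces the generalized top-$k$ model, computes its choice probabilities in time exponential in $k$, and actively learns its center when $\beta w_{\min}\ge\log3$.

For arbitrary assortments there are two generic methods. One can tabulate all assortments, which is efficient only if their size is bounded. One can also average over all centers, which takes about $n^k$ time. To our knowledge no polynomial-time learner was known, even for the classic model.

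\paragraph{Mallows model}
Much more is known when each customer reveals a ranking or a chosen group of comparisons \cite{BM,LM,MW}. In probability theory, Bufetov and Chen \cite{BC} found that certain marginals of a mixture of Mallows measures on permutations of $\mathbb Z$ are products of discrete logistic terms. The same terms appear in our Theorem~\ref{thm:thurstone}. That theorem concerns the winner of an arbitrary subset in the finite model, and we prove it directly.

\paragraph{Tools}
Our first learner uses parking functions \cite{KW} and defensive forecasting \cite{VTS} with second-order bets \cite{CMS}. Its one-directional updates are inspired by price adjustment and demand inversion for substitutes \cite{KC,BGH}. Our second learner uses Bayesian prediction with a log-concave posterior \cite{KV,foster}, and it orders pairs by counting wins, as in \cite{toprank,HA}.

\subsection{Summary of Contributions}

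\begin{enumerate}
\item \emph{Learning top-$k$ models:} \textsc{DEAdline Learner} (\Deal). This deterministic algorithm learns the generalized top-$k$ model from any sequence of assortments (Theorem~\ref{thm:main}). For i.i.d.\ assortments and a fixed number of distinct non-increasing weights, $O(k^4\epsilon^{-2}\log(n/\epsilon))$ transactions give error $\epsilon$. The method applies to every choice rule with two natural monotonicity properties (Theorem~\ref{thm:ordered}). It extends to mixtures, in time exponential in $k$ (Theorem~\ref{thm:mix}).
\item \emph{Optimal learning of the classic model:} \textsc{GRId Logistic Learner} (\Grill). We represent Mallows choices exactly by independent utilities (Theorem~\ref{thm:thurstone}). This exposes a log-concave likelihood and gives regret $O(n\log(nT))$, against a lower bound of $\log n!$ (Theorem~\ref{thm:opt}).
\item \emph{Hardness of fitting a center.} Neither algorithm outputs a single center. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner for the classic model can do so (Theorem~\ref{thm:hard}).
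\end{enumerate}

\section{Preliminaries and Definitions}

Let $N$ be a set of $n\ge2$ items. A no-purchase option, if present, is one of them. The \emph{center} is an unknown bijection $\sigma:N\to[n]$, and $\sigma(a)$ is the \emph{slot} of $a$. The items in slots $1,\dots,k$ form the central list $\tau^*$. The others are \emph{outsiders}.

\paragraph{Generalized Mallows Model for Top-$k$ lists}
Identify each item with its slot. A top-$k$ list $\tau$ orders $k$ items and places them above the rest. For $i\in[k]$ let
\[
I_i(\tau)=|\{j>i: j\succ_\tau i\}|,\qquad P_i(\tau)=|\{j>i: i,j\notin\tau\}|,\qquad Q(\tau)=\tbinom{|\tau\setminus[k]|}{2}.
\]
Given $\beta,p,w_0,\dots,w_k\ge0$, the model of \cite{HA} is
\begin{equation}\tag{TopKGMM}
\mathbb P[\tau]\propto\exp\Big(-\beta w_0pQ(\tau)-\beta\sum_{i\le k}w_i\big(I_i(\tau)+pP_i(\tau)\big)\Big).
\end{equation}
Unit weights give the top-$k$ Mallows model, and unit weights with $k=n$ give the \emph{classic} model.

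A customer chooses the offered item that is highest in her list. If none is listed, she chooses uniformly. Equivalently, she completes her list by a uniformly random order of the remaining items and takes the first offered item. A \emph{choice rule} $c$ specifies a distribution $c(\cdot,B)$ on each nonempty set of slots $B$. Item $a$ is then chosen from assortment $A$ with probability $c(\sigma(a),\sigma(A))$.

\paragraph{Learning from choice data}
In round $t=1,\dots,T$ the learner sees a nonempty assortment $A_t\subseteq N$ and outputs a distribution $\hx_t$ on it. A fresh customer then chooses $y_t\sim x_t$, where $x_t$ is the true choice distribution on $A_t$. We write $y_t(a)$ for the indicator of $y_t=a$. The assortment may depend arbitrarily on the past and on the true parameters. We measure error by total variation distance or by Kullback--Leibler divergence. The quantity $\E\sum_t\KL(x_t\|\hx_t)$ is the expected log-loss regret relative to the true model.

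This setting includes learning from a log of transactions with i.i.d.\ assortments from an unknown distribution. Stop the learner at a uniformly random round and use its forecast for that round as the predictor. Its expected error on a fresh assortment is the expected total error divided by $T$.

Running times count arithmetic operations and evaluations of elementary functions. Logarithms are natural, and $z_+=\max\{z,0\}$.

\section{Learning TopKGMM from choice data}\label{sec:topk}

\begin{theorem}[Learning TopKGMM]\label{thm:main}
Suppose that the weights $w_1\ge\dots\ge w_k$ take at most $\nu$ distinct values. There is a deterministic algorithm that receives only $N,\nu,T,\delta$, runs in time $(nT/\delta)^{O(\nu)}$, and with probability at least $1-\delta$ satisfies
\[
\sum_{t=1}^T\TV(x_t,\hx_t)^2=O\big(\nu k^4\log(nT/\delta)\big).
\]
\end{theorem}

There is no condition on $\beta$, $p$, $w_0$ or the sizes of the assortments. The top-$k$ Mallows model has $\nu=1$. The weight vectors in the experiments of \cite{HA} are non-increasing and have $\nu\le3$.

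We keep, for each item, a \emph{deadline}: an upper bound on its slot. An item whose deadline is exact receives a valid upper bound on its choice probability. These bounds sum to at most one over the assortment. So a forecast that does not overshoot any of them cannot fall far below any of them either. We run one copy of this scheme for each guess of the slot of a single item, so that every item has an exact deadline in some copy.

\subsection{Deadline-based bounds on choice probabilities}

\begin{definition}[Ordered rule]
A choice rule $c$ is \emph{$k$-ordered} if:
\begin{enumerate}
\item[(O1)] $c(i,B)\ge c(j,B)$ whenever $i,j\in B$ and $i<j$;
\item[(O2)] $c(i,B)\le c(i,(B\setminus\{j\})\cup\{j'\})$ whenever $i,j\in B$ are distinct, $j'\notin B$ and $j'>j$;
\item[(O3)] $c$ is invariant under permutations of the slots $k+1,\dots,n$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:model}
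If $w_1\ge\dots\ge w_k$, the choice rule of TopKGMM is $k$-ordered. It can be evaluated in time polynomial in $n$, for every $k$.
\end{lemma}

Some condition on the weights is needed here. If $n=k=3$, $w_1=0$ and $\beta w_2\to\infty$, then slot 2 beats slot 1 with probability tending to $2/3$.

Given deadlines $d:N\to[n]$ and an assortment $A$, \emph{park} the items of $A$ one at a time: each item takes the largest free slot that does not exceed its deadline. If all of them find a slot, let $B$ be the occupied set. It contains $d(a)$ for every $a\in A$, so we may define
\begin{equation}\label{eq:U}
U(a)=c(d(a),B).
\end{equation}
If parking fails, set $U\equiv1$. The \emph{exact deadlines} are $d^*(a)=\sigma(a)$ for $a\in\tau^*$ and $d^*(a)=n$ for outsiders.

\begin{lemma}\label{lem:park}
Let $c$ be $k$-ordered, let $d\ge d^*$, and let $x$ be the true choice distribution on $A$. Then parking succeeds, $\sum_{a\in A}U(a)\le1$, and $x(a)\le U(a)$ for every $a\in A$ with $d(a)=d^*(a)$.
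\end{lemma}

\subsection{Learning Algorithm: \Deal}

\begin{theorem}[Learning ordered rules]\label{thm:ordered}
Suppose we are given a list of $M$ choice rules, where each rule $c$ comes with a number $k_c\ge1$ for which it is $k_c$-ordered. Suppose the true rule $c^*$ is in the list, and let $k=k_{c^*}$. Then \Deal\ uses $\mathrm{poly}(n,M,T)$ operations and evaluations of the rules, and with probability at least $1-\delta$,
\[
\sum_{t=1}^T\TV(x_t,\hx_t)^2=O\big(k^4\log(nM/\delta)\big).
\]
\end{theorem}

Theorem~\ref{thm:main} follows by discretizing the numerical parameters.

\paragraph{The forecast}
Let $H$ be a finite set of \emph{hypotheses}. In each round, every $h\in H$ gives each item a \emph{label} in $[n]$ and gives each offered item a bound $U^h_t(a)\in[0,1]$. Both may depend on the past and on $A_t$. Put
\[
\zeta=\frac1{nT},\qquad \Lambda=24\log\frac{14|H|n^2}{\delta},\qquad
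\lambda^h_{t,a}(z)=\frac16\Big(1-\frac{U^h_t(a)+\zeta}{z}\Big)_+,
\]
with $\lambda^h_{t,a}(0)=0$. Once $\hx_t$ is fixed, $h$ stakes $\lambda=\lambda^h_{t,a}(\hx_t(a))$ against item $a$. The \emph{excess} of $a$ under $h$ is
\[
e^h_t(a)=36\lambda^2\hx_t(a)=\frac{(\hx_t(a)-U^h_t(a)-\zeta)_+^2}{\hx_t(a)}\in[0,1],
\]
read as $0$ if $\hx_t(a)=0$. We keep an account $G^h_{a,\ell}$, initially $1$, for every hypothesis, item and label. If $a\in A_t$ has label $\ell$ under $h$, then after the round this account is multiplied by
\begin{equation}\label{eq:update}
\exp\big(\lambda(\hx_t(a)-y_t(a))-\lambda^2(\hx_t(a)+y_t(a))\big).
\end{equation}

A \emph{gambler} is a triple $g=(h,\ell,J)$ with $J\subseteq N$. Its wealth is $G_g=\prod_{a\in J}G^h_{a,\ell}$. Its \emph{active} items in round $t$ are the items of $J\cap A_t$ that have label $\ell$ under $h$. Its prior weight $\omega_g$ is its probability in the following experiment: draw $h$ and $\ell$ uniformly, draw $\mu\in\{1/n,1-1/n\}$ by a fair coin, and put each item in $J$ independently with probability $\mu$. Define
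\[
W=\sum_g\omega_gG_g,\qquad
\bar\lambda_a(z)=\frac1W\sum_{g=(h,\ell,J):\ a\text{ active}}\omega_gG_g\,\lambda^h_{t,a}(z).
\]
To compute $\hx_t$, start from $z=0\in\mathbb R^{A_t}$. Repeat $nT^2$ times: add $1/(nT^2)$ to a coordinate $a$ that minimizes $\bar\lambda_a(z_a)$.

This takes polynomial time because the sums over $J$ factorize. For fixed $h,\ell,\mu$, the prior mean of the wealth is $\prod_b(1-\mu+\mu G^h_{b,\ell})$. Restricting to $J\ni a$ replaces the factor of $a$ by $\mu G^h_{a,\ell}$.

Call a gambler \emph{sound} in round $t$ if $x_t(a)\le U^h_t(a)$ for all its active items.

\begin{lemma}\label{lem:audit}
With probability at least $1-\delta$, the following holds for all $g=(h,\ell,J)$ and $t\le T$. If $g$ is sound in rounds $1,\dots,t$, then the total excess of its active items in these rounds is at most $\Lambda\cdot\max\{1,\min\{|J|,n-|J|\}\}$.
\end{lemma}

\paragraph{The hypotheses}
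\Deal\ has one hypothesis $h=(c,u,s)$ for each listed rule $c$, item $u$ and slot $s\in[k_c]$. It starts with deadlines $d^h(u)=s$ and $d^h(a)=n$ for $a\ne u$. Its labels are its deadlines. Each round has three steps.
\begin{enumerate}
\item Every hypothesis computes its bounds by \eqref{eq:U}, using its own rule and deadlines.
\item The learner outputs $\hx_t$, observes $y_t$ and updates the accounts.
\item For every $h$ and $a$: if the excess that $a$ has accumulated under its current deadline exceeds $\Lambda$, replace $d^h(a)$ by $\min\{d^h(a)-1,k_c\}$. If this would give $0$, \emph{retire} $h$, that is, freeze its labels and use $U^h\equiv1$ from then on.
\end{enumerate}

\subsection{Several customer types}

The same forecast handles mixtures without enumerating the roughly $n^{mk}$ tuples of centers.

\begin{theorem}[Mixtures]\label{thm:mix}
Suppose that $x_t(a)=\sum_{j=1}^m\alpha_jc_j(\sigma_j(a),\sigma_j(A_t))$, where $\alpha$ is a probability vector, each $c_j$ is $k$-ordered, and the centers $\sigma_j$ are arbitrary. Suppose $(\alpha,c_1,\dots,c_m)$ belongs to a given list of $M$ such tuples, and let $r=mk$. With $(r+1)^r\,\mathrm{poly}(n,m,M,T)$ operations and evaluations we can ensure, with probability at least $1-\delta$,
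\[
\sum_{t=1}^T\TV(x_t,\hx_t)^2=O\big(r^4\log(r+1)+r^3\log(nM/\delta)\big).
\]
\end{theorem}

\section{Choice probabilities of the classic model}\label{sec:classic}

Let $F(v)=1/(1+e^{-v})$ be the logistic distribution function. Write $\bar F=1-F$, $f=F'$ and $q=e^{-\beta}$. Let $(\xi_a)_{a\in N}$ be independent with law $F$.

\begin{theorem}[Independent utilities]\label{thm:thurstone}
Let $\beta>0$ and $X_a=\beta\sigma(a)+\xi_a$. Partition the real line into consecutive cells of length $\beta$, with any offset. From each assortment, choose the item whose $X_a$ lies in the leftmost cell, breaking ties in favor of the smaller slot. The resulting choice probabilities are exactly those of the classic Mallows model with parameters $(\sigma,\beta)$.
\end{theorem}

For offset zero, the chosen item minimizes $(1+\frac1n)\sigma(a)+\lfloor\xi_a/\beta\rfloor$. This is a Thurstone model \cite{thurstone} with equally spaced locations and i.i.d.\ noise. The theorem is about choices; we do not claim that the two distributions over full rankings agree.

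\subsection{Learning at the optimal rate: \Grill}

\begin{theorem}[Optimal regret]\label{thm:opt}
For the classic model with unknown $\sigma$ and unknown $\beta\ge0$, the randomized algorithm \Grill\ runs in time $\mathrm{poly}(n,T)$ and satisfies
\[
\E\sum_{t=1}^T\KL(x_t\|\hx_t)=O(n\log(nT)).
\]
If $T\ge n$, then for every learner the supremum of the left side over instances is at least $\log n!$.
\end{theorem}

By Pinsker's inequality, $O(n\epsilon^{-2}\log(n/\epsilon))$ i.i.d.\ transactions give expected total variation error $\epsilon$.

We relax Theorem~\ref{thm:thurstone} by taking $X_a=\theta_a+\xi_a$ for an arbitrary $\theta\in\mathbb R^N$, and by breaking ties with an arbitrary linear order $\lhd$. With a uniformly random offset, the choice probabilities are
\begin{equation}\label{eq:grid}
P_{\beta,\theta,\lhd}(a\mid A)=\int_{\mathbb R}\int_0^1 f(v+\beta s-\theta_a)
\prod_{b\in A:\,b\lhd a}\bar F(v+\beta-\theta_b)\prod_{b\in A:\,a\lhd b}\bar F(v-\theta_b)\,ds\,dv.
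\end{equation}
Here $v$ is the left end of the cell of $a$. The formula also defines a distribution when $\beta=0$. The integrand is jointly log-concave in $(v,s,\theta)$, and marginals of log-concave functions are log-concave \cite{prekopa}. So \eqref{eq:grid} is log-concave in $\theta$.

It remains to learn the order for breaking ties. The next lemma shows that a pair is either quick to order or cheap to get wrong. Let $\rho(z)=\mathbb P[\xi-\xi'>z]$ for independent logistic variables $\xi,\xi'$, and let $\kappa=\min\{1,\beta\}$.

\begin{lemma}\label{lem:ties}
Let $\beta>0$. Let $x$ be the true choice distribution on $A$, and let $x'=P_{\beta,\beta\sigma,\lhd}(\cdot\mid A)$. Write $\Delta_{ab}=\sigma(b)-\sigma(a)$.
\begin{enumerate}
\item[(a)] If $a,b\in A$ and $\Delta_{ab}>0$, then $x(b)\le\rho(\beta\Delta_{ab})\,(x(a)+x(b))$.
\item[(b)] $\KL(x\|x')\le8\kappa^2\sum\rho(\beta(\Delta_{ab}-1))\,x(a)$, where the sum is over $a,b\in A$ with $\Delta_{ab}>0$ and $b\lhd a$.
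\end{enumerate}
\end{lemma}

\paragraph{Overview of \Grill}
Put $L=2\log(nT)$ and $\beta_0=5\log(nT)$. A \emph{duel} of $a$ and $b$ is a round in which both are offered and one of them is chosen. The prior draws $\beta'$ uniformly from the multiples of $1/T$ in $[0,\beta_0]$, and draws $\theta$ uniformly from $[0,n\beta_0+1]^N$. Round $t$ has three steps.
\begin{enumerate}
\item \emph{Certify} $a$ before $b$ if they have had $m$ duels and the wins of $a$ exceed those of $b$ by more than $\sqrt{2Lm}$. Let $\lhd_t$ be a linear order that extends the certified pairs, or any order if they contain a cycle.
\item For each $a\in A_t$, estimate the prior mean
\[
Z_t(a)=\E_{\beta',\theta}\Big[P_{\beta',\theta,\lhd_t}(a\mid A_t)\prod_{s<t}P_{\beta',\theta,\lhd_s}(y_s\mid A_s)\Big]
\]
within a factor $e^{\pm1/T}$, with failure probability at most $1/(nT^2)$.
\item Normalize the estimates. Output their mixture with the uniform distribution on $A_t$, giving the latter weight $1/(2T)$.
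\end{enumerate}

\section{Hardness of fitting a center to choice data}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Let assortments be drawn i.i.d.\ from an arbitrary distribution on pairs, and let choices follow a classic model with $\beta=\log2$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ outputs, with probability at least $2/3$, a classic model $(\sigma',\beta')$ whose expected total variation error on a fresh assortment is at most $\epsilon$.
\end{theorem}

The data can fix the spacing within several groups of items and leave their relative placement open. Fitting the groups into one center is then a packing problem. Prediction does not require solving it.

\section{Conclusion}

Mallows choice probabilities can be learned efficiently from whatever assortments a seller has offered, although a center that explains them may be hard to find. Our guarantees assume that the model is correct, and we have not optimized the running times or run experiments. We do not know whether the factor $k^4$ can be reduced to $k$ in polynomial time. Polynomial-time learning also remains open for arbitrary unknown weights, and for a fixed number of customer types when $k$ is large.

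\appendix
\section{Missing proofs and details}

\subsection{Missing details from Section~\ref{sec:topk}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:model}}]
We treat the slightly larger family in which a list has weight
\begin{equation}\label{eq:family}
\exp\Big(-\gamma_0Q-\sum_{i\le k}(\alpha_iI_i+\gamma_iP_i)\Big),
\end{equation}
where $\alpha_1\ge\dots\ge\alpha_k\ge0$, $\gamma_1\ge\dots\ge\gamma_k\ge0$ and $\gamma_0\ge0$. Property (O3) is immediate.

\emph{Transpositions.} Let $\pi$ be a completed ranking, with $\pi(r)$ the slot in position $r$. Its probability is proportional to the weight of its first $k$ entries. We verify the classical transposition property (see \cite{CFV}): if $r<s$ and $\pi(r)<\pi(s)$, then exchanging these entries does not increase the probability. By summation by parts, it suffices to show that the exchange does not decrease $Q$, $\sum_{i\le m}P_i$ or $\sum_{i\le m}I_i$, for any $m\le k$.

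The number of listed outsiders does not decrease, which handles $Q$. The number $e$ of unlisted slots in $[m]$ does not decrease either, and $\sum_{i\le m}P_i=\binom{n-k}2-\binom{n-k-e}2$.

For the last sum put $z_u=\min\{\pi(u),m+1\}$. Then $\sum_{i\le m}I_i$ counts the pairs of positions $u<u'$ with $u\le k$ and $z_u>z_{u'}$. If $r>k$, the list does not change. Suppose $r\le k$. The pair $(r,s)$ was not counted before the exchange. Consider a third position $u$. If $u<r$, or if $u>s$ and $s\le k$, the two pairs that $u$ forms with $r$ and $s$ exchange their contributions. In the remaining cases, each eligible pair has its first entry raised or its second entry lowered, so its contribution does not decrease.

\emph{Monotonicity.} For (O1), exchanging slots $i$ and $j$ maps the rankings in which $i$ wins bijectively to those in which $j$ wins, and it does not increase probabilities. For (O2), consider rankings in which $i$ beats $B\setminus\{i,j\}$. When $j$ is replaced by $j'$, slot $i$ gains those with $j\succ i\succ j'$ and loses those with $j'\succ i\succ j$. Exchanging $j$ and $j'$ shows that the gain is at least the loss.

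\emph{Evaluation.} We use the insertion order of \cite{HA}, but sum over the set of listed items inside the recursion. Start with an ordered list of $o\le\min\{k,n-k\}$ outsiders, with weight $\exp(-\gamma_0\binom o2)$. Process $i=k,\dots,1$. If the current length is $l$, either insert $i$ after exactly $j\in\{0,\dots,l\}$ entries, with factor $e^{-\alpha_ij}$, or omit $i$, with factor $e^{-\alpha_il-\gamma_i(n-i-l)}$. Keep the outcomes of length $k$. Each top-$k$ list arises once, with weight \eqref{eq:family}.

For a given $B$, it suffices to record the length and the identity and position of the first member of $B$, if there is one. The initial counts are as follows, with $b=|B\setminus[k]|$ and $(\cdot)_j$ the falling factorial. There are $(n-k-b)_o$ initial lists that miss $B$. There are $(n-k-b)_{j-1}(n-k-j)_{o-j}$ in which a given outsider of $B$ is first, at position $j$. This is a dynamic program of polynomial size. Final states that miss $B$ are shared equally among its members, and dividing by the total weight gives $c(\cdot,B)$.
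\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:park}}]
Temporarily allow all integers as slots. The occupied set does not depend on the parking order. Indeed, consider two consecutive items. If they currently want different slots, each gets its slot in either order. If they want the same slot, then in either order they fill it and the next free slot below it.

Park the items by decreasing $\sigma$. By induction, each item $b$ gets a slot that is at least $\sigma(b)$, because $\sigma(b)\le d(b)$ and the earlier items took larger slots. So parking succeeds. Each item $a$ gets a slot $s_a\le d(a)$, and (O1) gives $\sum_aU(a)\le\sum_ac(s_a,B)=1$.

Now let $d(a)=d^*(a)$. If $a$ is an outsider, (O3) lets us relabel the outsiders so that $\sigma(a)=n$. Since all outsiders have deadline $n$, in every case $\sigma\le d$ and $\sigma(a)=d(a)$. Park $a$ first and then the others by decreasing $\sigma$. Item $a$ gets slot $\sigma(a)$, and as before every other item $b$ gets a slot that is at least $\sigma(b)$.

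Starting from $\sigma(A)$, move the items to their parking slots in this order. When $b$ moves, its target is free, because the items still waiting occupy slots below $\sigma(b)$. Each nontrivial move is covered by (O2). Hence $x(a)=c(\sigma(a),\sigma(A))\le c(d(a),B)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:audit}}]
Fix a round and a gambler. Write $\lambda_a$ for its stakes, with $\lambda_a=0$ on inactive items, and drop the index $t$.

\emph{No gambler gains much.} Let $z=\sum_a\lambda_a(\hx(a)-y(a))$. Then $|z|\le1/6$, and by Jensen's inequality
\[
z^2\le\Big(\sum_a\lambda_a\hx(a)\Big)^2+\Big(\sum_a\lambda_ay(a)\Big)^2\le\sum_a\lambda_a^2(\hx(a)+y(a)).
\]
By \eqref{eq:update}, the wealth is multiplied by a factor $R\le e^{z-z^2}\le1+z$. So $W$ is multiplied by at most
\[
1+\sum_a\bar\lambda_a(\hx(a))\,(\hx(a)-y(a)).
\]
Each function $\bar\lambda_a$ vanishes at $0$, is non-decreasing and is $(1/\zeta)$-Lipschitz. Each step in the computation of $\hx$ therefore raises a smallest value $\bar\lambda_a(z_a)$ by at most $1/T$. These values thus stay within $1/T$ of each other. Since $\hx$ and $y$ are probability vectors, the displayed factor is at most $1+1/T$. Hence $W\le3$ and $G_g\le3/\omega_g$ at all times.

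\emph{A sound gambler gains from excess.} Suppose the gambler is sound in this round. If $\lambda_a>0$, then
\[
\hx(a)-x(a)\ge\hx(a)-U^h(a)-\zeta=6\lambda_a\hx(a).
\]
We have $e^{\lambda+\lambda^2}-1\le\lambda+2\lambda^2$ for $\lambda\in[0,1/6]$. Conditionally on the past and on the assortment,
\begin{align*}
\E[1/R]&=\exp\Big(\sum_a(\lambda_a^2-\lambda_a)\hx(a)\Big)\Big(1+\sum_ax(a)(e^{\lambda_a+\lambda_a^2}-1)\Big)\\
&\le\exp\Big(\sum_a\big[-\lambda_a(\hx(a)-x(a))+\lambda_a^2\hx(a)+2\lambda_a^2x(a)\big]\Big)
\le\exp\Big(-3\sum_a\lambda_a^2\hx(a)\Big).
\end{align*}
Let $E_g$ be the cumulative excess of the active items. Soundness in a round is determined before the choice is made. So $e^{E_g/12}/G_g$, stopped before the first unsound round, is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever exceeds $1/(\delta\omega_g)$ with probability at most $\delta\omega_g$. A union bound gives, with probability at least $1-\delta$,
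\[
E_g\le12\log\frac3{\delta\omega_g^2}
\]
for all gamblers for as long as they are sound.

Let $j=\min\{|J|,n-|J|\}$. Since $(1-1/n)^n\ge1/4$, we have $1/\omega_g\le8|H|n^{1+j}$. Thus $E_g\le24\log(14|H|n^{1+j}/\delta)\le\Lambda\max\{1,j\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ordered}}]
We have $|H|\le Mn^2$, which gives the running time and $\Lambda=O(\log(nM/\delta))$. Work on the event of Lemma~\ref{lem:audit}. For $u\in\tau^*$ let $h_u=(c^*,u,\sigma(u))$.

\emph{The deadlines of $h_u$ stay at least $d^*$.} This holds initially. Suppose it holds in rounds $1,\dots,t$. By Lemma~\ref{lem:park}, each gambler $(h_u,d^*(a),\{a\})$ is sound in these rounds. So $a$ accumulates excess at most $\Lambda$ under its exact deadline, and an exact deadline is not lowered. A deadline larger than $d^*(a)$ is still at least $d^*(a)$ after one update. This proves the claim. In particular, under $h_u$ the item $u$ and all outsiders have exact deadlines in every round.

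\emph{The total excess under $h_u$ is small.} Each of the $k$ central items has at most $k+1$ different deadlines, and it accumulates at most $\Lambda+1$ under each. The gambler $(h_u,n,N\setminus\tau^*)$ is always sound, so all outsiders together accumulate at most $k\Lambda$. With $e^h_t=\sum_{a\in A_t}e^h_t(a)$, we get
\[
\sum_te^{h_u}_t\le k(k+1)(\Lambda+1)+k\Lambda\le5k^2\Lambda.
\]

\emph{Small excess gives small error.} If $\sum_aU^h_t(a)\le1$, then by Cauchy--Schwarz
\begin{equation}\label{eq:flip}
\sum_a(U^h_t(a)-\hx_t(a))_+\le\sum_a(\hx_t(a)-U^h_t(a))_+\le n\zeta+\sum_a\sqrt{\hx_t(a)e^h_t(a)}\le\frac1T+\sqrt{e^h_t}.
\end{equation}
By Lemma~\ref{lem:park} this applies to every $h_u$. Every item $a$ has an exact deadline under some $h_u$, and then $x_t(a)\le U^{h_u}_t(a)$. Hence
\begin{equation}\label{eq:tv}
\TV(x_t,\hx_t)=\sum_a(x_t(a)-\hx_t(a))_+\le\sum_{u}\Big(\frac1T+\sqrt{e^{h_u}_t}\Big).
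\end{equation}
Squaring and summing over $t$ gives $\sum_t\TV(x_t,\hx_t)^2\le2k^2(1+5k^2\Lambda)\le12k^4\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Write the true model in the form \eqref{eq:family}. Let $\eta=\delta/(4T)$ and $C=\log(n^n/\eta)$. Truncate every coefficient at $C$, and then round it down to a multiple of $\eta/n^2$. Both steps keep the coefficients non-increasing and constant on the same blocks.

Truncation only raises weights, and every list whose weight changes ends with weight at most $e^{-C}$. There are at most $n^n$ lists and the central list has weight $1$. So the distribution moves by at most $\eta$ in total variation. Since $Q+\sum_i(I_i+P_i)\le n^2$, rounding multiplies all weights by factors in $[1,e^\eta]$. This moves the distribution by at most another $\eta$.

A rounded model is specified by $k$, at most $\nu$ block boundaries and at most $2\nu+1$ grid values. So there are $M=(nT/\delta)^{O(\nu)}$ rounded models, and the proof of Lemma~\ref{lem:model} covers all of them. Run \Deal\ on this list with confidence parameter $\delta/2$. The $T$ customers of the true and the rounded model can be coupled to agree with probability at least $1-2\eta T=1-\delta/2$. On every assortment, the two choice distributions are within $2\eta$. Theorem~\ref{thm:ordered} and the triangle inequality finish the proof.
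\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mix}}]
A hypothesis now consists of a listed tuple, an item $u$, and an $r\times m$ table with entries in $[k]\cup\{*\}$ in which each column contains each number at most once. There are at most $(r+1)^r$ tables, so $\Lambda=O(r\log(r+1)+\log(nM/\delta))$.

The hypothesis keeps a sequence of \emph{marked} items, initially $(u)$. Row $i$ of the table gives the deadlines of the $i$th marked item in the $m$ components, with $*$ read as $n$. Unmarked items have deadline $n$ in all components. There are two labels, marked and unmarked. The bound $U^h$ is the $\alpha$-average of the bounds \eqref{eq:U} of the components. After each round, the unmarked items whose accumulated excess exceeds $\Lambda$ are appended to the sequence in a fixed order. The hypothesis is retired if the length would exceed $r$.

Let $K$ be the union of the central lists, so $|K|\le r$. Call a hypothesis \emph{truthful} in a round if it is not retired, uses the true tuple, marks only items of $K$, and gives them their exact deadlines in all components. By Lemma~\ref{lem:park}, its bounds then sum to at most $1$. They are valid for the marked items and for the items outside $K$.

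Work on the event of Lemma~\ref{lem:audit}. We claim that for each $u\in K$, some hypothesis $h_u$ that starts with $u$ is truthful in all rounds. One is truthful in round $1$. Suppose $h$ is truthful in rounds $1,\dots,t$. By Lemma~\ref{lem:audit}, it marks no item outside $K$ after round $t$. Let $h'$ agree with $h$ except on the rows not used in rounds $1,\dots,t$. In those rows it has the exact deadlines of the newly marked items, followed by stars. Then $h'$ had the same bounds and excesses as $h$ in rounds $1,\dots,t$, and it is also truthful in round $t+1$. The claim follows by induction.

Under $h_u$, an item of $K$ accumulates at most $\Lambda+1$ while unmarked and at most $\Lambda$ while marked. The items outside $K$ accumulate at most $r\Lambda$ together. So the total excess is at most $4r\Lambda$. Inequalities \eqref{eq:flip} and \eqref{eq:tv} hold with $u$ ranging over $K$. They give total squared error at most $2r^2(1+4r\Lambda)$.
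\end{proof}

\subsection{Missing details from Section~\ref{sec:classic}}

Except in the lower bound, we identify each item with its slot.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:thurstone}}]
Rank all $n$ items by their cells, breaking ties by slot. For $a\notin S$, let $\mathcal E(S,a)$ be the event that $S$ is exactly the set of items above $a$. Item $a$ is chosen from $A$ precisely when $\mathcal E(S,a)$ holds for some $S$ disjoint from $A$. So it suffices to show that these events have the same probabilities in both models. Put
\[
\psi(S,a)=a+\sum_{j\in S}j-|\{j\in S:j<a\}|.
\]

In the Mallows model, $\mathcal E(S,a)$ splits the ranking into three blocks. The items of $S$ form $\sum_{j\in S}(j-1)-\binom{|S|}2$ inversions with later blocks. Item $a$ forms $a-1-|\{j\in S:j<a\}|$ inversions with the last block. Summing over the orders within blocks gives a factor that depends only on their sizes. So the probability is $q^{\psi(S,a)}$ times a function of $|S|$.

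In the cell model, consider the cell $[v,v+\beta)$ and put $z=e^v$. It contains $X_a$ with probability
\[
\frac1{1+zq^a}-\frac1{1+zq^{a-1}}=\frac{(1-q)zq^{a-1}}{(1+zq^{a-1})(1+zq^a)}.
\]
Given this, the other items lie above $a$ independently. An item $j<a$ does so when $X_j<v+\beta$, which has probability $zq^{j-1}/(1+zq^{j-1})$. An item $j>a$ does so when $X_j<v$, which has probability $zq^j/(1+zq^j)$. Multiplying and summing over cells,
\[
\mathbb P[\mathcal E(S,a)]=q^{\psi(S,a)}\cdot\frac{1-q}q\sum_v\frac{e^{v(|S|+1)}}{\prod_{i=0}^n(1+e^vq^i)}.
\]
This is again $q^{\psi(S,a)}$ times a function of $|S|$. For each fixed value of $|S|$, the events $\mathcal E(S,a)$ partition the sample space. So the two functions are equal.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ties}}]
We use Chebyshev's association inequality: two monotone functions of one random variable have nonnegative covariance if they move in the same direction, and nonpositive covariance otherwise. Products over $j$ range over items of $A$. Put
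\[
S_j(v)=\bar F(v-\beta j),\qquad \phi_j(v)=1-\frac{S_j(v+\beta)}{S_j(v)}=(1-q)F(v+\beta-\beta j).
\]
Let $V_a$ be the left end of the cell of $a$ under a uniform offset. It has density $S_a\phi_a/\beta$. By Theorem~\ref{thm:thurstone}, $x(a)=\E D_a(V_a)$ for the non-increasing function
\[
D_a(v)=\prod_{j<a}S_j(v+\beta)\prod_{j>a}S_j(v).
\]

(a) Let $D=D_a/S_b$, which is non-increasing. Then
\[
x(a)=\frac1\beta\int S_aS_b\,\phi_a\,D,\qquad x(b)\le\frac1\beta\int S_aS_b\,(1-\phi_a)\phi_b\,D,
\]
where the inequality uses $S_j(v+\beta)\le S_j(v)$ for $a<j<b$. The ratio of the two integrands is
\[
\frac{(1-\phi_a)\phi_b}{\phi_a}=q^{b-a}\,\frac{1+e^vq^a}{1+e^vq^{b-1}},
\]
which is non-decreasing in $v$. By the association inequality, $x(b)/x(a)$ is at most the ratio of the two integrals with $D\equiv1$. That is the value of $x(b)/x(a)$ on the assortment $\{a,b\}$. There $b$ wins only if $X_b<X_a$, which has probability $\rho(\beta(b-a))$.

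(b) Generate both choices from the same variables $X_j$ and the same offset. If they differ, then the true winner $a$ shares its cell with some $b>a$ for which $b\lhd a$. For a fixed pair this has probability
\[
\E[D_a(V_a)\phi_b(V_a)]\le x(a)\,\E\phi_b(V_a)\le x(a)\,\E\phi_b(X_a)=x(a)(1-q)\,\rho(\beta(b-a-1)).
\]
Since $1-q\le\kappa$, it remains to show that $\KL(x\|x')\le8\kappa\,\TV(x,x')$. For every tie-breaking order, the probability of choosing $a$ lies between
\[
\underline x(a)=\E\prod_{j\ne a}S_j(V_a+\beta)\qquad\text{and}\qquad\overline x(a)=\E\prod_{j\ne a}S_j(V_a).
\]

Suppose $\beta\le1$. The function $\log f$ is $1$-Lipschitz, so the same holds for the log-density of $V_a$, which is an average of translates of $f$. A shift by $\beta$ gives $\underline x(a)\ge q\,\overline x(a)$. Hence $|\log(x(a)/x'(a))|\le\beta$, and
\[
\KL(x\|x')\le\KL(x\|x')+\KL(x'\|x)=\sum_a(x(a)-x'(a))\log\frac{x(a)}{x'(a)}\le2\beta\,\TV(x,x').
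\]

Suppose $\beta>1$. We have $V_a\le\beta a$ with probability at least $1/2$. By the association inequality,
\[
\underline x(a)\ge\E\prod_{j<a}S_j(V_a+\beta)\cdot\E\prod_{j>a}S_j(V_a+\beta)\ge x(a)\cdot\frac12\prod_{i\ge0}\frac1{1+e^{-i}}\ge\frac{x(a)}8.
\]
Using $\log z\le(z-1)_+$, we get $\KL(x\|x')\le\sum_a\frac{x(a)}{x'(a)}(x(a)-x'(a))_+\le8\,\TV(x,x')$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
We first note a continuity bound. If $|\beta'-\beta|\le\eta$ and $\|\theta'-\theta\|_\infty\le\eta$, then
\begin{equation}\label{eq:lip}
P_{\beta',\theta',\lhd}(a\mid A)\ge e^{-4\eta}P_{\beta,\theta,\lhd}(a\mid A).
\end{equation}
To see this, replace $v$ by $v-2\eta$ in formula \eqref{eq:grid} for the left side. Each factor $\bar F$ is then at least its counterpart on the right, and the arguments of $f$ differ by at most $4\eta$.

Assume for now that $\beta\le\beta_0$, and let $x'_t=P_{\beta,\beta\sigma,\lhd_t}(\cdot\mid A_t)$. Then
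\begin{equation}\label{eq:split}
\E\sum_t\KL(x_t\|\hx_t)=\E\sum_t\KL(x_t\|x'_t)+\E\sum_t\log\frac{x'_t(y_t)}{\hx_t(y_t)}.
\end{equation}

\emph{The cost of the order.} If $\beta=0$, the first term on the right vanishes. Otherwise let $\chi_\Delta=1-2\rho(\beta\Delta)$. Fix $a<b$ with $b-a=\Delta$. Score a duel $+1$ if $a$ wins and $-1$ if $b$ wins. By Lemma~\ref{lem:ties}(a), each score has conditional mean at least $\chi_\Delta$, whatever the assortment.

Apply Azuma's inequality to the sequence of duels, and take a union bound over pairs and over $m\le T$. Except with probability $n^2Te^{-L}=1/T$, the total score of every pair after $m$ duels is at least $\chi_\Delta m-\sqrt{2Lm}$. On this event no pair is certified wrongly, and a pair is certified whenever $m>8L/\chi_\Delta^2$. So the expected number of duels of $a$ and $b$ in rounds with $b\lhd_ta$ is at most $8L/\chi_\Delta^2+2\le10L/\chi_\Delta^2$.

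When both items are offered, $x_t(a)$ is at most the conditional probability of a duel. Lemma~\ref{lem:ties}(b) therefore gives
\[
\E\sum_t\KL(x_t\|x'_t)\le80\,nL\sum_{\Delta\ge1}\frac{\kappa^2}{\chi_\Delta^2}\,\rho(\beta(\Delta-1)).
\]
The variable $\xi-\xi'$ is symmetric and has a positive continuous density. So $\chi_\Delta=\Omega(\min\{1,\beta\Delta\})$, and $\kappa^2/\chi_\Delta^2=O(\Delta^{-2}+\kappa^2)$. Also $\rho(z)=O(e^{-z/2})$, because $\E e^{(\xi-\xi')/2}$ is finite. The series is thus $O(1+\kappa^2/(1-e^{-\beta/2}))=O(1)$, uniformly in $\beta$. The first term in \eqref{eq:split} is $O(nL)$.

\emph{The cost of the locations.} The exact forecasts $\tilde x_t(a)=Z_t(a)/\sum_bZ_t(b)$ telescope: $\prod_t\tilde x_t(y_t)=Z_T(y_T)$. Restrict the prior to one grid point within $1/T$ of $\beta$, and to $\theta\in\beta\sigma+[0,1/T]^N$. This set has prior mass $e^{-O(n\log(nT))}$. By \eqref{eq:lip}, each of its points has likelihood at least $e^{-4}\prod_tx'_t(y_t)$. So on every sample path,
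\[
\sum_t\log\frac{x'_t(y_t)}{\tilde x_t(y_t)}=O(n\log(nT)).
\]
If all estimates succeed, replacing $\tilde x_t$ by $\hx_t$ costs $O(1)$ in total. Some estimate fails with probability at most $1/T$. In that case the sum is still at most $T\log(2nT)$, because $\hx_t\ge1/(2nT)$. The second term in \eqref{eq:split} is therefore $O(n\log(nT))$.

\emph{Large $\beta$.} Let $\beta>\beta_0$. Under both $\beta$ and $\beta_0$, a customer's ranking equals the center with probability at least $(1-e^{-\beta_0})^n\ge1-n(nT)^{-5}$. The total log loss is at most $T\log(2nT)$. So its expectations under the two parameters, with the same assortment policy, differ by $O(1)$. Under $\beta$, the regret is at most the expected log loss. Under $\beta_0$, the expected log loss is the regret plus the expected sum of the entropies of the $x_t$, each of which is $O(1/T)$. The bound for $\beta_0$ thus gives the bound for $\beta$.

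\emph{Running time.} We use the following result \cite{AK,LV}. Suppose $\log\Phi$ is concave and $K$-Lipschitz on $[0,1]^n$, and $\Phi$ can be evaluated. Then $\int\Phi$ can be estimated within a factor $1\pm\eta$, with failure probability $\delta$, in randomized time $\mathrm{poly}(n,K,1/\eta,\log(1/\delta))$.

For each of the polynomially many values of $\beta'$, the integrand of $Z_t(a)$ is log-concave in $\theta$. By \eqref{eq:lip}, $K=\mathrm{poly}(n,T)$ after rescaling the cube. In \eqref{eq:grid} the integral over $s$ is explicit. What remains is a one-dimensional integral of a rational function of $e^v$ with exponential tails, which quadrature evaluates to the required precision in polynomial time.

\emph{Lower bound.} Draw $\sigma$ uniformly. In each of the first $n$ rounds, offer all items that have not been chosen yet. The choices form a permutation $Y$. With the learner's random bits fixed, its forecasts define a distribution $\hat P$ for $Y$ that does not depend on $\sigma$. By the chain rule, its average regret in these rounds is $\E_\sigma\KL(P_{Y\mid\sigma}\|\hat P)\ge I(\sigma;Y)$. As $\beta\to\infty$, this mutual information tends to $\log n!$.
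\end{proof}

\subsection{Missing details from Section~\ref{sec:hard}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
In the classic model with $q<1$, an item beats the item $\Delta\ge1$ slots after it with probability \cite{mallows}
\[
g_q(\Delta)=\frac{\Delta+1}{1-q^{\Delta+1}}-\frac{\Delta}{1-q^\Delta}.
\]
For $q=1$ the probability is $1/2$. By (O1) and (O2), $g_q(\Delta)$ is at least $1/2$ and is non-decreasing in $\Delta$. We have $g_q(1)=1/(1+q)$, and the values of $g_{1/2}$ at $1,2,3$ are $2/3$, $16/21$ and $88/105$.

We reduce from 3-\textsc{Partition}, which is NP-complete with unary input \cite{GJ}. We are given integers $s_1,\dots,s_{3m}\in(R/4,R/2)$ with sum $mR$, and must split them into $m$ groups of sum $R$.

Let $n=2m(R+1)+1$. The \emph{frame slots} are the odd slots together with the slots $2j(R+1)$ for $j\in[m]$. The other slots form $m$ runs, each of $R$ consecutive even numbers. Create one item for each frame slot. For each two consecutive frame items, prescribe the difference of their slots as their \emph{gap}; it is $1$ or $2$. For each $i$, create a chain of $s_i$ further items, and prescribe gap $2$ between consecutive ones. There are $n$ items and fewer than $n$ prescribed ordered pairs.

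A center that realizes all gaps must put the frame items in the frame slots, since their gaps sum to $n-1$. Each chain must then lie within one run. So such a center yields a partition. Conversely, every partition yields such a center.

Generate samples by drawing a prescribed pair uniformly and choosing its first item with probability $g_{1/2}(\text{gap})$. This needs no knowledge of a partition. If a partition exists, the samples come from a classic model with $\beta=\log2$. Run the learner with $\epsilon=\eta/n$, for a small absolute constant $\eta\le0.01$. If it succeeds, then its output $(\sigma',\beta')$ has error at most $\eta$ on every prescribed pair. In particular, $\sigma'$ orders each pair as prescribed.

The frame has more than $(n-1)/2$ gaps, so one of them equals $1$ under $\sigma'$. With $q'=e^{-\beta'}$, this gives $g_{q'}(1)\ge2/3-\eta$. Any pair with prescribed gap $1$ gives $g_{q'}(1)\le2/3+\eta$, by monotonicity. So $q'=1/2+O(\eta)$. For small $\eta$, the values of $g_{q'}$ at $1,2,3$ are within $0.01$ of those of $g_{1/2}$, which are more than $0.07$ apart. By monotonicity, $\sigma'$ realizes every prescribed gap exactly.

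We stop the learner after its polynomial time bound and accept if its output realizes all gaps. This never accepts a negative instance, and it accepts a positive one with probability at least $2/3$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
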